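# Reachable means that outgrow every computable function: a limit to the analysis of bimolecular reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parise, Valcher and Lygeros showed how to enclose the moments that an external signal can induce in a generic stochastic reaction network, provided that these moments are conditioned on a finite set of states. We prove that no algorithm can do the same for the unconditioned moments. We construct a fixed mass action network, with unit rate constants and at most two reactants and three products per reaction, that does not explode and has finite moments of every order at every time. Nevertheless, the mean of one of its species grows faster than every computable function of time. For a variant with two modes, the same growth occurs at a fixed horizon as a function of the number of switchings, although a single truncation captures almost all the probability under every signal. For a third variant, it is undecidable from the initial state whether the reachable mean and variance stay below one. These results are sharp in two respects. An oracle for the halting problem suffices to compute the reachable set of any non-explosive mass action network with rational data and finite moments. No oracle is needed for bimolecular networks whose second order reactions have at most two products.

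## I. Introduction

When a population of cells is driven by light or by a chemical inducer, the quantities to be regulated are usually the mean and the variance of some species. The pairs of values that can be attained at the end of the experiment form the *reachable set*.

Parise, Valcher and Lygeros [1] compute outer approximations of this set. For mass action reactions of order at most one, they work directly with the moment equations. For all other networks, they truncate the chemical master equation by the finite state projection (FSP) of [2]. The resulting guarantee [1, Theorem 3] concerns the moments *conditioned on the final state lying in the truncation*. Since the probability outside the truncation can be made arbitrarily small, the conditioning may look like a technicality. This leads to the question studied here:

> *"Can the true reachable set of a bimolecular network be enclosed by an algorithm, at least when the network does not explode and all its moments are finite?"*

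The answer is negative. We give three examples. All of them are non-explosive, have finite moments of all orders, have unit rate constants, and use at most two reactants and three products per reaction.

1. With one ON-OFF reaction, the largest reachable mean can eventually exceed any prescribed limit computable function of the horizon, for instance the busy beaver function (Theorem 1). For one such network, every correct algorithm returns an upper bound on the mean for only finitely many integer horizons (Corollary 1).
2. With two controlled reactions, exactly one of which is ON at any time, the same growth is possible at a fixed horizon as a function of the number of switchings. The conditioned moments meanwhile remain in a fixed box (Theorem 2).
3. With one ON-OFF reaction and a fixed horizon, no algorithm can tell from the initial state whether the reachable set lies in the unit square or contains a very large mean (Theorem 3).

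Proposition 1 shows that faster growth is impossible, and that three products cannot be replaced by two.

The difficulty lies in keeping the moments finite. A network can imitate a counter machine, but it makes mistakes, and the probability of completing a long computation in bounded time is tiny. A burst of molecules that makes the correct computation visible in the mean must therefore be suppressed, in every moment, after each of the infinitely many incorrect ones. We first compress the correctness of a computation into one equality $d=b^2$ between two molecule counts. We then build a module whose output, for large $b$, has mean at least $\exp(b^{11})$ if $d=b^2$, and $p$th moment at most one if $d\le b^2-1$.

*Comparison with the literature.* Wu and He [3] proved that maximizing a linear function over the reachable set of a finite switched linear system is NP-hard, already for two stochastic matrices. That result concerns the cost of a finite problem. Ours shows that in general the true moments cannot be effectively reduced to a finite problem.

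Sufficient conditions for moment bounds are given in [4], [5]. In particular, [4, Theorem 3.6] yields bounds exponential in time when the nonlinear reactions do not increase a positive weighted count of molecules. Guaranteed bounds on transient moments have been obtained by semidefinite programming [6], [7] and, for a class of networks, from the backward equation [8]. Our first example only uses a constant signal, so it limits all such methods as well.

Stochastic networks can simulate counter machines with small error probability [9], and they can decide limit computable predicates as time tends to infinity [10]. Expected outcomes of probabilistic programs are uncomputable [11]. These results allow unbounded time, whereas at a given finite time all the probabilities of our networks are computable by FSP. Networks that perform arithmetic on means are designed in [12]. We are not aware of an earlier uncomputability result for finite time moments of mass action networks.

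Three of our ingredients are borrowed. The use of a single molecule to store the state of a machine is from [9]. Certifying zero tests by counting token transfers and comparing the total with a product is an idea of [13]. Subtraction by mutual annihilation is a standard motif, see e.g. [14].

*Outline.* Section II introduces the model and the positive results. Section III describes the simulation of a counter machine, and Section IV the module that tests $d=b^2$. Section V combines the two.

*Notation.* $\mathbb P$, $\mathbb E$ and $\mathbb V$ denote probability, expectation and variance. The same capital letter denotes a species and its count, and $|z|$ is the total number of molecules in the state $z$. We set $x_+:=\max\{x,0\}$. The order $p$ of a moment is always a positive integer.

## II. Controlled networks and their reachable sets

### A. The model

We use the stochastic mass action model in a fixed volume, as in [1]. The vector of counts $Z(t)$ starts from a deterministic state. A reaction with rate constant $\theta$ that consumes $\nu'_s$ molecules of each species $s$ has propensity $\theta\prod_s\binom{z_s}{\nu'_s}$. If the reaction is controlled, this propensity is multiplied by a component of the signal $u(t)$.

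The signal takes values in a finite set $\Sigma$ of modes. Given a horizon $T>0$ and a number of switchings $K\ge0$, we denote by $\mathcal U_{T,K}$ the set of signals that are constant between consecutive instants $t_k=kT/(K+1)$.

**Definition 1 (Reachable set).** For an output species $Y$, set
$$\mathcal R_{T,K}:=\{(\mathbb E[Y(T)],\mathbb V[Y(T)])\mid u\in\mathcal U_{T,K}\},\qquad v(T,K):=\max_{u\in\mathcal U_{T,K}}\mathbb E[Y(T)].$$

Thus $v(T,K)$ is the constant of the tangent hyperplane in the direction of the mean.

**Definition 2 (Regular and elementary networks).** A network with a given initial state is *regular* if, for all $T$, $K$ and $u\in\mathcal U_{T,K}$, almost surely finitely many reactions fire in $[0,T]$ and $\sup_{t\le T}\mathbb E|Z(t)|^p<\infty$ for every $p$. A network is *elementary* if all its rate constants equal one and each reaction has at most two reactant molecules and three product molecules.

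A function $f:\mathbb N\to\mathbb N$ is *limit computable* if $f(n)=\lim_s f_s(n)$, where $f_s(n)\in\mathbb N$ is a computable function of $(n,s)$. Equivalently, $f$ is computable with an oracle for the halting problem [15]. The busy beaver function is limit computable and eventually exceeds every computable function [16].

### B. What the finite state projection can compute

For a finite set of states $J$, the truncated master equation has the solution
$$\bar P_z(T;u)=\mathbb P[Z(T)=z\text{ and }Z(t)\in J\text{ for all }t\le T].$$
Assumption 4 of [1] requires that
$$\sum_{z\in J}\bar P_z(T;u)\ge1-\varepsilon\qquad\text{for all }u\in\mathcal U_{T,K}.\tag{1}$$
Under (1), Theorem 3 of [1] encloses the pairs $(y_1,y_2)$, where $y_k:=\mathbb E[Y(T)^k\mid Z(T)\in J]$. The next proposition records what standard arguments give for the true moments.

**Proposition 1 (Positive results).** Suppose that the rate constants, the modes and $T$ are rational.

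(a) For regular networks, an algorithm with an oracle for the halting problem computes every point of $\mathcal R_{T,K}$ to any accuracy. In particular, for a fixed regular network, $v(T,K)$ has a limit computable upper bound as a function of the integers $T$ and $K$.

(b) Suppose that no reaction of order two or higher increases $|z|$. Then no oracle is needed. Moreover, one can compute $\Gamma$ such that (1) with $\varepsilon\le1/3$ implies $|\mathbb E[Y(T)^k]-y_k|\le\sqrt{\Gamma\varepsilon}$ for $k=1,2$.

*Proof.* (a) Fix one of the finitely many signals, and take $J=\{|z|\le n\}$. The number $\mathbb E[Y(T)^k;\ Z\text{ stays in }J]$ can be computed to any accuracy from finite matrix exponentials. Since there is no explosion, it increases to $\mathbb E[Y(T)^k]$ as $n\to\infty$. For rational $r$, the inequality $\mathbb E[Y(T)^k]>r$ is therefore semidecidable, and the oracle decides it. Doubling and bisection on $r$ then give the moment.

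(b) Let $V(z):=(1+|z|)^4$. The reactions that increase $V$ have affine propensities. Hence the generator $\mathcal L$ of each mode satisfies $\mathcal LV\le cV$, with $c$ computable from the data. By the usual stopping and Gronwall argument (cf. [4]), there is no explosion and $\mathbb E V(Z(T))\le\Gamma:=e^{cT}V(Z(0))$. Now
$$\mathbb E[Y(T)^k]-y_k=\mathbb E[Y(T)^k;\ Z(T)\notin J]-y_k\,\mathbb P[Z(T)\notin J].$$
Both terms on the right are non-negative. By the Cauchy–Schwarz inequality, the first is at most $\sqrt{\Gamma\varepsilon}$, and the second is at most $\sqrt\Gamma\,\varepsilon/(1-\varepsilon)\le\sqrt{\Gamma\varepsilon}$. A set $J$ satisfying (1) is found by increasing $n$. ∎

## III. Simulating a counter machine

### A. Counter machines

A counter machine $\mathcal M$ has finitely many states, counters $1,\dots,\ell$ with values in $\mathbb N$, and finitely many transitions $e=(q,\mathrm{op},q')$. The operation is one of the following:

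- $\mathrm{inc}_j$, which increments counter $j$;
- $\mathrm{dec}_j$, which requires counter $j$ to be positive and decrements it;
- $\mathrm{zero}_j$, which requires counter $j$ to be zero.

A run on input $m$ starts in the state $q_0$, with $m$ in counter 1 and zero in the others. It is accepting if it ends in the state $q_f$, which has no outgoing transitions. Deterministic counter machines can compute every partial computable function [17]. We allow nondeterminism, subject to the following standing assumption.

**Assumption 1.** On each input, $\mathcal M$ has finitely many accepting runs.

**Lemma 1 (Long runs).** For every limit computable $g$, some machine satisfying Assumption 1 has, on each input $m$, an accepting run of length at least $g(m)$.

*Proof.* The machine computes $g_0(m),g_1(m),\dots$ deterministically. If $s=0$ or $g_s(m)\ne g_{s-1}(m)$, it counts down a copy of $g_s(m)$ and then chooses between accepting and continuing. This choice arises finitely often, and on the last occasion $g_s(m)=g(m)$. ∎

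### B. The reactions

The state of the machine is stored in one molecule, the *leader*, which is of one of the species $L_q$, $F_e$, $F'_e$. A *token* of colour $i\in\{0,\dots,\ell\}$ is a molecule of $R_i$ or $R'_i$. Counter $j$ is the number of tokens of colour $j$, and colour 0 is spare.

A transition $e=(q,\mathrm{op},q')$ is executed in a *round*, which consists of the reactions
$$
\begin{aligned}
&\text{opening:}&&L_q\to F_e,\\
&\text{forward sweep:}&&F_e+R_i\to F_e+R'_i+D,\\
&\text{update:}&&\begin{cases}F_e\to F'_e+R'_j&\text{if }\mathrm{op}=\mathrm{inc}_j,\\ F_e+R'_j\to F'_e+2R'_0&\text{if }\mathrm{op}=\mathrm{dec}_j,\\ F_e\to F'_e+R'_0&\text{if }\mathrm{op}=\mathrm{zero}_j,\end{cases}\\
&\text{backward sweep:}&&F'_e+R'_i\to F'_e+R_i+D,\\
&\text{closing:}&&F'_e\to L_{q'}+B.
\end{aligned}
$$
Both sweeps are present for all colours $i$, with one exception: if $\mathrm{op}=\mathrm{zero}_j$, the forward sweep of colour $j$ is omitted. Thus $B$ counts the rounds and $D$ counts the token moves. Nothing forces a sweep to be completed, so the network can pass a zero test wrongly.

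The simulation ends with the *launch*
$$L_{q_f}\to S_0+Y,$$
which removes the leader and starts the module of Section IV.

### C. Loading the input

We use three front ends, in which $\circ,\ast,\diamond$ are new states. Their loading transitions are executed by rounds, as above.

**(F1)** The initial state is one molecule of $L_\circ$. The reaction $L_\circ\to L_\diamond$ is controlled by $u\in\{0,1\}$. The loading transitions are $(\diamond,\mathrm{inc}_1,\diamond)$ and $(\diamond,\mathrm{inc}_1,q_0)$. Their closing reactions also release one molecule of a species $M$.

**(F2)** The initial state is one molecule of $L_\circ$. The reactions $L_\circ\to L_\ast$ and $L_\ast\to L_\diamond$ are controlled by $u_1$ and $u_2$ respectively, with $\Sigma=\{(1,0),(0,1)\}$. The loading transitions are $(\diamond,\mathrm{inc}_1,\circ)$ and $(\diamond,\mathrm{inc}_1,q_0)$.

**(F3)** The initial state is $z^m:=L_\circ+mR_1+mB+m^2D$, for a given $m\ge1$. The reaction $L_\circ\to L_{q_0}$ is controlled by $u\in\{0,1\}$.

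In each case, let $m\ge1$ be the value of counter 1 when the leader first reaches $L_{q_0}$. Let $(b,d,\mu)$ be the counts of $(B,D,M)$ at the launch. We have $\mu=m$ in (F1) and $\mu=0$ otherwise. In (F2) each loading round needs a new switching, so $m\le K$.

**Proposition 2 (A quadratic certificate).**

(a) Before the launch, no count exceeds $(B+1)^2$. At the launch, $\mu\le m\le b$ and $d\le b^2$.

(b) If $d=b^2$, then $\mathcal M$ has an accepting run of length $b-m$ on input $m$.

(c) Conversely, each such run is realized by a sequence of at most $7b^2$ reactions that ends in a launch with $d=b^2$. We call it the *faithful sequence* of the run.

*Proof.* Each round adds exactly one token and one molecule of $B$. Call round $n$ the one that starts with $B=n-1$, and hence with $n-1$ tokens. In (F3) the first round is round $m+1$, and it starts with $D=m^2$.

A token moves at most once in each sweep. In round $n$, the forward sweep therefore fires at most $n-1$ times and the backward sweep at most $n$ times. The round adds at most $2n-1=n^2-(n-1)^2$ molecules of $D$, which proves (a).

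If $d=b^2$, every forward sweep has moved all the tokens. In a round with $\mathrm{op}=\mathrm{zero}_j$ this is only possible if no token has colour $j$. Increments and decrements are always executed correctly, so (b) follows.

For (c), follow the run and complete every sweep. This takes at most $b^2$ token moves, $3b$ other reactions within rounds, $2b$ controlled reactions and the launch. ∎

## IV. Testing the certificate in the moments

### A. The reactions

After the launch, the counts $(b,d,\mu)$ are constant, the tokens are inert and the signal has no effect. In this section time is measured from the launch, $b\ge1$, and $S_0(0)=Y(0)=1$. All the other species introduced below start at zero.

The first part of the module is a cascade,
$$S_i+B\to S_i+B+S_{i+1}\quad(0\le i\le20),\qquad S_{21}+B\to S_{21}+B+W.$$
We call each molecule $W$ a *probe*, and we write $S_{22}(t)$ for the number of probes created up to time $t$.

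Each probe draws a word of five letters from $\{O,B,D,M\}$. There is a species $W_w$ for every word $w$ of length at most four, where $W$ corresponds to the empty word. The reactions are
$$W_w\to W_{wO},\qquad W_w+C\to W_{wC}+C\quad(C\in\{B,D,M\}).$$
For a word $w$ of length five, $W_w$ stands for the *fate* of the probe, given in the following table, where $\rho:=1+b+d+\mu$.

| Word | Fate | Probability |
|---|---|---|
| $BBBBB$ | $X$ | $b^5/\rho^5$ |
| $BBBDO$ | $\bar X$ | $b^3d/\rho^5$ |
| $OOOOO$ | $G$ | $1/\rho^5$ |
| $MOOOO$ | $H$ | $\mu/\rho^5$ |
| any other | $\emptyset$ | the remainder |

Probes evolve independently. Each letter takes an exponential time of rate $\rho$, independent of which letter is drawn. Consequently, *given the times at which the probes finish, their fates are independent and have the probabilities in the table*.

The remaining reactions are
$$X+\bar X\to\emptyset,\qquad H\to\emptyset,\qquad G+Y\to G+2Y,\qquad X+Y\to X,\qquad H+Y\to H.$$
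The species $G$ makes $Y$ grow. The inhibitor $X$ is produced faster than its antidote $\bar X$ exactly when $d<b^2$. The short-lived inhibitor $H$ delays the growth when $\mu$ is large.

The species $Y$ does not affect the others. We write $\mathcal E$ for the trajectories of all the other species.

**Lemma 2 (Finite moments).** The module does not explode, and
$$\mathbb E[Y(t)\mid\mathcal E]=\exp\int_0^t(G-X-H)\,ds,\qquad \mathbb E[Y(t)^p\mid\mathcal E]\le\exp\int_0^t(2^pG-X-H)\,ds.\tag{2}$$
For each $(b,d,\mu)$, $p$ and $T$, we have $\sup_{t\le T}\mathbb E[Y(t)^p]<\infty$. On $[0,T]$, the $p$th moment of every other species introduced in this section is at most $c(p,T)\,b^{22p}$.

*Proof.* Given the paths of $S_0,\dots,S_i$, the variable $S_{i+1}(T)$ is Poisson with mean $b\int_0^TS_i\,ds\le bT\,S_i(T)$. By induction, $\mathbb E[S_i(T)^p]\le c(p,T)\,b^{ip}$. For $\theta\ge0$ we also have
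$$\mathbb E\,e^{\theta S_{i+1}(T)}\le\mathbb E\exp\big(bT(e^\theta-1)S_i(T)\big),$$
so all exponential moments of $S_{22}(T)$ are finite. The counts of $W_w$, $X$, $\bar X$, $G$ and $H$ are at most $S_{22}$, and each probe accounts for at most six further jumps of $\mathcal E$. Hence $\mathcal E$ has finitely many jumps in $[0,T]$.

Given $\mathcal E$, the process $Y$ is a linear birth-death process with piecewise constant individual rates $G$ and $X+H$. It does not explode, it has finite moments, and its mean is as in (2). For integers $y\ge1$,
$$(y+1)^p-y^p\le2^py^{p-1},\qquad y^p-(y-1)^p\ge y^{p-1}.$$
Its generator therefore maps $y^p$ to at most $(2^pG-X-H)y^p$, which gives the inequality in (2). Finally, $\mathbb E[Y(t)^p]\le\mathbb E\exp(2^pT\,S_{22}(T))<\infty$ for $t\le T$. ∎

### B. Suppression

**Proposition 3 (Upper bound).** For all $p$ and $T$ there is $n_0(p,T)$ such that $\mathbb E[Y(t)^p]\le1$ for all $t\le T$ in each of the following cases:

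(i) $d<b^2$ and $b\ge n_0$;

(ii) $\mu\ge n_0$.

*Proof.* We may assume $T\ge1$. Set $c:=2^p$ and $\kappa:=ce^{cT}$, so that $e^{c\tau}-1\le\kappa\tau$ for $0\le\tau\le T$.

For any $\lambda\in[0,1]$ we have $X\ge\lambda(X-\bar X)$. By (2),
$$\mathbb E[Y(t)^p]\le\mathbb E\exp\int_0^t\big(cG-\lambda(X-\bar X)-H\big)\,ds.\tag{3}$$
Annihilation does not change $X-\bar X$. The exponent in (3) is therefore a sum over the probes that have finished by time $t$. A probe that finishes at time $t-\tau$ contributes
$$\zeta=\begin{cases}c\tau&\text{if its fate is }G,\\-\lambda\tau&\text{if its fate is }X,\\ \lambda\tau&\text{if its fate is }\bar X,\\-\min\{\tau,\eta\}&\text{if its fate is }H,\\0&\text{otherwise,}\end{cases}$$
where $\eta$ is an independent exponential lifetime of rate one.

Given the finishing times, these contributions are independent. It is thus enough to choose $\lambda$ such that $\mathbb Ee^\zeta\le1$ for all $\tau\in[0,T]$. Since $\mathbb Ee^{-\min\{\tau,\eta\}}=1-(1-e^{-2\tau})/2$, the table gives
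$$\rho^5(\mathbb Ee^\zeta-1)=(e^{c\tau}-1)+b^3\big[b^2(e^{-\lambda\tau}-1)+d(e^{\lambda\tau}-1)\big]-\frac\mu2(1-e^{-2\tau}).\tag{4}$$

In case (i), take $\lambda:=1/(4b^2T)$ and put $x:=\lambda\tau\le1/(4b^2)$. Since $d\le b^2-1$, the square bracket in (4) is at most
$$b^2(e^x+e^{-x}-2)-(e^x-1)\le2b^2x^2-x\le-x/2.$$
Hence (4) is at most $(\kappa-b/(8T))\tau$, which is non-positive for $b\ge8\kappa T$.

In case (ii), take $\lambda:=0$. Then (4) is at most $(\kappa-\mu e^{-2T})\tau$, which is non-positive for $\mu\ge\kappa e^{2T}$. ∎

### C. Amplification

If $d=b^2$, only the fluctuations of $X-\bar X$ are left to oppose $G$. There are of order $b^{22}$ probes, so these fluctuations are of order at most $b^{11}$, while $G$ is of order $b^{12}$. This explains the length of the cascade.

**Proposition 4 (Lower bound).** For every $t_\star>0$ there is $b_1(t_\star)$ such that, if $d=b^2$, $\mu\le b$ and $b\ge b_1$, then
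$$\mathbb E[Y(t)]\ge\exp(b^{11})\qquad\text{for all }t\ge\max\{t_\star,100\mu\}.$$

*Proof.* By (2) and Jensen's inequality,
$$\log\mathbb E[Y(t)]\ge\mathbb E\int_0^t(G-H)\,ds-\mathbb E\int_0^tX\,ds.\tag{5}$$
The expected number of probes created by time $s$ is $\Phi(s):=(bs)^{22}/22!$. Let $\xi$ be the time a probe needs to finish, so that $\mathbb E\xi=5/\rho$. The expected number of probes finished by time $s$ is then
$$\phi(s):=\mathbb E\,\Phi((s-\xi)_+)\le\Phi(s).$$
Note also that $b^2\le\rho\le4b^2$.

We start with the first term of (5). By Jensen's inequality,
$$\int_0^t\phi(s)\,ds=\frac{b^{22}}{23!}\,\mathbb E\big[(t-\xi)_+^{23}\big]\ge\frac{b^{22}}{23!}\,(t-5/b^2)_+^{23}\ge\frac{t\,\Phi(t)}{46},$$
where the last step holds for all $t\ge t_\star$ once $b$ is large. We have $\mathbb E[G(s)]=\phi(s)/\rho^5$. Each molecule of $H$ has mean lifetime one, so $\mathbb E\int_0^tH\,ds\le\mu\Phi(t)/\rho^5$. Since $\mu\le t/100$ and $\frac1{46}-\frac1{100}>\frac1{100}$,
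$$\mathbb E\int_0^t(G-H)\,ds\ge\frac{t\,\Phi(t)}{100\cdot4^5\,b^{10}}.\tag{6}$$

For the second term we use
$$X\le|X-\bar X|+\min\{X,\bar X\}\le|X-\bar X|+\sqrt{X\bar X}.$$
The fates $X$ and $\bar X$ are equally likely, because $d=b^2$. Given the finishing times, $X(s)-\bar X(s)$ is a sum of independent centred variables in $\{-1,0,1\}$, one for each finished probe. Thus $\mathbb E|X(s)-\bar X(s)|\le\sqrt{\Phi(t)}$ for $s\le t$.

Moreover, $\mathbb E\int_0^tX\bar X\,ds$ is the expected number of annihilations up to time $t$, which is at most $\Phi(t)$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\int_0^tX\,ds\le(t+\sqrt t)\sqrt{\Phi(t)}.\tag{7}$$

Combining (5), (6) and (7),
$$\log\mathbb E[Y(t)]\ge t\sqrt{\Phi(t)}\left(\frac{\sqrt{\Phi(t)}}{100\cdot4^5\,b^{10}}-1-\frac1{\sqrt t}\right).$$
For $t\ge t_\star$ we have $\sqrt{\Phi(t)}\ge ab^{11}$, with $a:=t_\star^{11}/\sqrt{22!}$. The factor in front is at least $t_\star ab^{11}$, and the bracket tends to infinity with $b$, uniformly in $t\ge t_\star$. The claim follows. ∎

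## V. Analysis of the reachable set

We now join a front end, the simulation of a machine satisfying Assumption 1, and the module of Section IV. By inspection, the resulting network is elementary. Time is again measured from the start of the experiment.

### A. Properties of the complete network

**Proposition 5 (Regularity and truncation).** With any of the three front ends, the network is regular. Moreover, for the given initial state, every $T$ and every $\varepsilon>0$, there is one finite set $J$ that satisfies (1) for all $K$.

*Proof.* The species $B$ is only produced by closing reactions, whose total propensity is at most one. Hence, under every signal, $B(T)-B(0)$ is stochastically dominated by a Poisson variable of mean $T$. Round $n$ has at most $2n+2$ reactions, and at most two controlled reactions precede it. Together with Lemma 2, this excludes explosion.

By Proposition 2(a), Lemma 2 and the strong Markov property at the launch, every species other than $Y$ has $p$th moment at most a constant times $\mathbb E(1+B(T))^{22p}<\infty$ on $[0,T]$.

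For $Y$, fix $p$, $T$ and $K$, and let $n_0=n_0(p,T)$. Call a possible launch triple $(b,d,\mu)$ *exceptional* if Proposition 3 does not apply to it. Since $d\le b^2$, this means that $\mu<n_0$, and that $b<n_0$ or $d=b^2$. We claim that there are finitely many exceptional triples.

- Those with $b<n_0$ are finitely many, since $d\le b^2$.
- For those with $d=b^2$, the input $m$ is bounded. Indeed, $m=\mu<n_0$ in (F1), $m\le K$ in (F2), and $m$ is fixed in (F3). Proposition 2(b) and Assumption 1 then leave finitely many values of $b$.

Before the launch $Y=0$. Conditioning on the time of the launch and on its triple, we find that $\sup_{t\le T}\mathbb E[Y(t)^p]$ is at most the maximum of one and of finitely many numbers, each of which is finite by Lemma 2.

For the last statement, choose $\beta$ such that $\mathbb P[B(T)>\beta]\le\varepsilon/2$ under every signal. Up to and including the launch, only finitely many states with $B\le\beta$ can be visited. From each launch state among them, the evolution is non-explosive and independent of the signal. It therefore stays in some finite set for a time $T$ with probability at least $1-\varepsilon/2$. Let $J$ be the union of all these finite sets. ∎

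To bound the mean from below we follow one faithful sequence, with final count $b$. We say that it can be *scheduled in $[0,t_\star]$* under a signal if the following holds. There are consecutive slots of a common length $h\ge t_\star/(4b)$ in $[0,t_\star]$, and the reactions can be assigned to these slots, in order, so that each controlled reaction is ON throughout its slot.

**Proposition 6 (The contribution of one run).** For every $t_\star>0$ there is $b_2$, depending only on $t_\star$ and the reactions, with the following property. If a faithful sequence with $b\ge b_2$ can be scheduled in $[0,t_\star]$ and $T-t_\star\ge\max\{t_\star,100\mu\}$, then
$$\mathbb E[Y(T)]\ge\exp(b^{11}-b^3)\ge2^b.$$

*Proof.* The sequence has $n\le7b^2$ reactions, and each has propensity at least one when its turn comes. Before the launch, the total propensity along the sequence is at most $\Lambda:=2b+c_0$, where $c_0$ depends only on the reactions.

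Suppose that $n_i$ reactions are assigned to slot $i$. The ordered firing times that respect the assignment form a set of volume $\prod_ih^{n_i}/n_i!\ge h^n/n!$. On this set, the probability density that the first $n$ reactions are the prescribed ones and fire at the given times is at least $e^{-\Lambda t_\star}$. For large $b$, the sequence is thus completed by time $t_\star$ with probability at least
$$e^{-\Lambda t_\star}h^n/n!\ge\exp(-O(b^2\log b))\ge e^{-b^3}.$$
On this event a time of at least $T-t_\star$ remains after the launch, and Proposition 4 applies. ∎

### B. Single input and growing horizon

**Theorem 1 (Growth in the horizon).** Let $f$ be limit computable. There is a regular elementary network, started from one molecule and with one controlled reaction, $u\in\{0,1\}$, such that the constant signal $u\equiv1$ gives
$$\mathbb E[Y(T)]\ge f(\lceil T\rceil)\quad\text{and}\quad\mathbb V[Y(T)]\ge f(\lceil T\rceil)$$
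for all sufficiently large $T$. In particular, $v(T,K)\ge f(\lceil T\rceil)$ for these $T$ and all $K$.

*Proof.* The function
$$g(m):=\max\{f(n)\mid n\le100m+101\}\tag{8}$$
is limit computable. Take the machine of Lemma 1 for $g$, with the front end (F1). The network is regular by Proposition 5.

For large $T$, set $m:=\lfloor(T-1)/100\rfloor$. Then $T-1\ge100m$ and $\lceil T\rceil\le100m+101$. By Lemma 1 and Proposition 2(c), there is a faithful sequence with $\mu=m$ and $b\ge m+g(m)$. Under $u\equiv1$ it can be scheduled in the single slot $[0,1]$. Proposition 6 with $t_\star=1$ gives
$$\mathbb E[Y(T)]\ge\exp(b^{11}-b^3)\ge b\ge f(\lceil T\rceil).$$

With probability $e^{-T}$ no reaction fires, and then $Y(T)=0$. Hence $\mathbb V[Y(T)]\ge e^{-T}\,\mathbb E[Y(T)]^2$. Since $T\le100b+101$, this is also at least $b$ for large $T$. ∎

**Corollary 1 (No outer approximation).** There is a fixed regular elementary network with the following property. Consider any algorithm that, on an integer input $T$, either does not terminate or returns a correct upper bound on $\mathbb E[Y(T)]$ under $u\equiv1$. Then the algorithm terminates for only finitely many $T$.

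*Proof.* Let $\varphi_0,\varphi_1,\dots$ be an effective enumeration of the partial computable functions. Let
$$f(n):=1+\max\{\varphi_e(n)\mid e\le n,\ \varphi_e(n)\text{ is defined}\},$$
where the maximum of the empty set is zero. This function is limit computable, so Theorem 1 applies to it. If an algorithm, with its output rounded up, computes $\varphi_e$, then $\varphi_e(T)<f(T)\le\mathbb E[Y(T)]$ for every sufficiently large $T$ on which it terminates. Its answer would then be wrong. ∎

**Remark 1.** The outer approximation in [1, Theorem 3] is an intersection of half-planes $y_2\le\gamma y_1+\delta$. If one such half-plane were valid for the true first and second moments, then $\mathbb E[Y]^2\le\mathbb E[Y^2]$ would give $\mathbb E[Y]\le|\gamma|+\sqrt{|\delta|}$. Thus no computable shift can make even one of them valid in general. Corollary 1 applies equally to a search through a hierarchy of certified semidefinite bounds.

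### C. Two modes and fixed horizon

In the next result the two inputs are mutually exclusive. This is a switched system with two modes in the sense of [1, Assumption 2], although its mode set is not a Cartesian product as in [1, Assumption 3].

**Theorem 2 (Growth in the number of switchings).** Let $f$ be limit computable. There is a regular elementary network, started from one molecule, with two controlled reactions and $\Sigma=\{(1,0),(0,1)\}$, such that for every $T>0$:

(a) under a constant signal at most one reaction fires;

(b) for each $\varepsilon\in(0,1)$, one finite set $J$ satisfies (1) for all $K$, so the corresponding conditioned moments are bounded independently of $K$;

(c) $v(T,K)\ge f(K)$ for all sufficiently large $K$.

*Proof.* Take the machine of Lemma 1 for the function (8), with the front end (F2). Claim (a) is immediate. Regularity and (b) follow from Proposition 5.

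For (c), let $m:=\lfloor(K+1)/4\rfloor\ge1$ and $h:=T/(K+1)$. Let the signal alternate between the two modes on the slots of length $h$, starting with $(1,0)$. Choose a faithful sequence with input $m$ and $b\ge m+g(m)$.

For $j=1,\dots,m$, assign the $j$th firing of $L_\circ\to L_\ast$ to slot $2j-1$. Assign the $j$th firing of $L_\ast\to L_\diamond$ and the $j$th loading round to slot $2j$. Assign all later reactions to slot $2m$ as well.

We have $2mh\le T/2$ and $h\ge T/(4m+3)\ge T/(8b)$, so this is a schedule in $[0,T/2]$. Since $\mu=0$, Proposition 6 with $t_\star=T/2$ gives $v(T,K)\ge2^b\ge g(m)\ge f(K)$ for large $K$. ∎

### D. Single input and fixed horizon

**Theorem 3 (An undecidable gap).** There are a fixed elementary network with one controlled reaction, $u\in\{0,1\}$, and an undecidable set $\mathcal H\subset\mathbb N$ with the following properties. The network is regular from each initial state $z^m=L_\circ+mR_1+mB+m^2D$, $m\ge1$. For every $T>0$ there is $m_0$ such that, for all $m\ge m_0$ and all $K$,
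$$m\notin\mathcal H\ \Longrightarrow\ \mathcal R_{T,K}\subseteq[0,1]^2,\qquad\qquad m\in\mathcal H\ \Longrightarrow\ v(T,K)\ge2^m.$$
Hence, for any fixed $T$ and $K$, no algorithm distinguishes these two cases from the initial state.

*Proof.* Take a deterministic machine whose set $\mathcal H$ of accepted inputs is undecidable. It satisfies Assumption 1. With the front end (F3), the network is regular by Proposition 5.

Let $m\notin\mathcal H$. By Proposition 2, every launch has $d<b^2$ and $b\ge m$. If $m\ge n_0(2,T)$, Proposition 3 gives $\mathbb E[Y(T)^2]\le1$ under every signal. Both the mean and the variance are then at most one.

Let $m\in\mathcal H$. Under $u\equiv1$, the faithful sequence can be scheduled in the single slot $[0,T/2]$. For large $m$, Proposition 6 gives $\mathbb E[Y(T)]\ge2^b\ge2^m$.

An algorithm that distinguishes the two cases would decide membership in $\mathcal H$ for all but finitely many $m$, which is impossible. ∎

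**Remark 2.** The obstruction concerns moments only. By Proposition 5, all three networks admit truncations of any accuracy, so the probability that a single cell ends in a given finite target set can still be approximately maximized as in [1, Section VI]. Also, by the proof of Proposition 1(b), a known upper bound on $\mathbb E[Y(T)^4]$ would make the reachable set computable. Such a bound exists for every regular network, but in general no algorithm can find it.

## VI. Conclusion

We have shown that, for non-explosive bimolecular mass action networks with rational data and finite moments of all orders: i) the reachable mean can eventually exceed any limit computable function of the horizon or, with two mutually exclusive inputs, of the number of switchings; ii) it always has a limit computable upper bound; iii) even a very coarse description of the reachable set is undecidable in general at a fixed horizon; and iv) the reachable set is computable when the second order reactions have at most two products.

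The conditioning in [1, Theorem 3] can therefore be removed only under additional hypotheses on the network. Our examples are large and were designed for the proofs. They use the fact that the standard model allows unbounded counts in a fixed volume, and we do not claim that natural networks behave in this way. We leave open whether a single second order reaction that increases the molecule count is already enough.
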